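# Testing Monotonicity in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether the output of a Bayesian network increases with its observations is intractable, even for polytrees. We study the weaker task of finding a violation of monotonicity whenever the violations cannot be confined to a set of cases of probability less than $\varepsilon$. We prove a decomposition property, valid for every distribution of cases, that reduces this task to checks of one observable variable at a time. It yields a randomised algorithm for monotonicity in mode as well as in distribution. The algorithm takes polynomial time for all networks of bounded pathwidth, and for all networks of bounded treewidth whose variables have boundedly many values. We further show that the task is coNP-hard in general. For methods that evaluate a classifier on a preselected set of cases, its cost is governed by pathwidth rather than by treewidth.

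## 1 INTRODUCTION

The users of a classifier often know in which direction its output should respond to its input. A physician expects that worse test results will not lead to a milder diagnosis, and an applicant expects that a higher income will not cause a loan to be refused. Before a model is put to use, one would like to know whether it respects such knowledge.

Van der Gaag, Bodlaender and Feelders [9] formalised this requirement for Bayesian networks as *monotonicity in mode* and *monotonicity in distribution*. They showed that verifying these properties is $\mathrm{coNP}^{\mathrm{PP}}$-complete, and coNP-complete for polytrees. For monotonicity in distribution they gave a sufficient condition that is checked for each observable variable separately, but that may be inconclusive. They left open whether monotonicity in mode can be decomposed by variable at all. Later work has reduced the runtime of exact verification [19], which of course remains subject to the hardness results.

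The field of property testing offers another type of guarantee: a violation must be found whenever a function has to be changed on an $\varepsilon$-fraction of the cases to become monotone. Efficient tests are known if the cases are uniformly distributed [10, 13], and more generally if the observable variables are mutually independent [1, 4]. For an arbitrary unknown distribution, exponentially many evaluations are required [11]; a recent account of these two extremes is given in [5]. Inequalities for general weighted orders are available in terms of a dynamical spectral gap [7], which then remains to be bounded. None of these results provides an efficient test for the cases described by a Bayesian network, whose findings typically are strongly dependent. To our knowledge, a polynomial test has not been available even for naive Bayesian networks or hidden Markov models.

In this paper, we provide such a test. Our main result is a decomposition property for an arbitrary distribution over $n$ variables. Suppose that three independently drawn cases are spliced together at two random positions, and that a single variable of the resulting case is varied. We show that this experiment reveals a violation with probability at least
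$$\frac{\delta}{2n^3w^2}$$
Here $\delta$ is the least probability of a set of cases whose removal makes the function monotone, and $w$ measures the dependence between earlier and later variables. For a hidden Markov model, for example, $w$ is at most the number of states. The property holds for every real-valued function, and hence for the mode of a network. It gives polynomial-time approximate verification of both types of monotonicity for large classes of networks, among which are the polytrees with bounded numbers of parents and values.

We also establish the limits of this type of verification. Without a structural restriction the task is coNP-hard, even if the network's output is easy to compute. For tests that select their cases in advance, the number of cases must be exponential in the pathwidth, and the exponent 2 of $w$ cannot be lowered. Bounded treewidth, which suffices for efficient inference, therefore does not by itself suffice for such tests.

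The remainder of the paper has the following structure. Section 2 reviews the necessary background, and Section 3 defines the quantities $\delta$ and $w$. Section 4 contains the lower bounds. Section 5, which can be read independently of Section 4, presents the decomposition property and the algorithm. We close with some open questions in Section 6.

## 2 BAYESIAN NETWORKS

A *Bayesian network* defines a joint distribution $\Pr$ by means of an acyclic digraph and, for each variable, a table of probabilities given its parents. We distinguish observable variables $X_1,\ldots,X_n$ and an output variable $C$; the other variables are intermediate. Each variable $V$ has a finite, totally ordered set of values $\Omega(V)$.

A *case* is an element of $\Omega=\Omega(X_1)\times\cdots\times\Omega(X_n)$. Cases are ordered by $x\preceq y$ if $x_i\le y_i$ for all $i$. We write $x_S$ for the restriction of $x$ to a set of indices $S$, and use $x_{\le j}$, $x_{>j}$ and $x_{(j,k]}$ accordingly. The distribution of cases is denoted by $\mu$.

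A function $f$ on $\Omega$ is *isotone* if $x\preceq y$ implies $f(x)\le f(y)$; a pair for which this implication fails is a *violation*. Following [9], we consider two output functions:

- $f_\top(x)$ is the lowest mode of $\Pr(C\mid x)$;
- $f_{\Pr}(x)$ is the distribution $\Pr(C\mid x)$, where distributions are ordered by stochastic dominance, that is, by comparing $\Pr(C>c\mid x)$ for every value $c$.

The network is *isotone in mode* if $f_\top$ is isotone, and *isotone in distribution* if $f_{\Pr}$ is. Whenever we speak of these two functions, we assume that all cases have positive probability. Antitonicity is handled by reversing the order on the outputs.

The *moral graph* of a network is obtained by joining the parents of each variable and dropping directions. A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Its width is the largest size of a bag minus one. The *treewidth* is the least width of a tree decomposition, and the *pathwidth* is the least width of one whose tree is a path. For a network, these terms refer to its moral graph. We use the following standard facts.

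- Separation in the moral graph implies conditional independence. For bounded treewidth, posterior probabilities can be computed in polynomial time [16]. Posterior distributions can thus be sampled, one variable at a time, in expected polynomial time.
- If the treewidth or pathwidth is bounded, an optimal decomposition of that type can be found in polynomial time [2]. A tree decomposition of width $t\ge1$ of a graph with $m$ vertices can be efficiently converted into a path decomposition of width $O(t\log m)$ [3].
- In the *node search game*, searchers are placed on and removed from vertices. All edges are initially contaminated. An edge is cleared when both its endpoints are occupied, and is recontaminated when an unoccupied path connects it to a contaminated edge. Clearing a graph of pathwidth $\ell\ge1$ requires $\ell+1$ searchers [14, 15].

## 3 CONCEPTS OF DEFECT AND WIDTH

We begin by quantifying the extent to which a function fails to be isotone.

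**Definition 1** *The* defect *$\delta_\mu(f)$ of a function $f$ is the least probability $\mu(E)$ of a set $E\subseteq\Omega$ such that $f$ is isotone on $\Omega\setminus E$.*

A small defect is a strong guarantee: outside a small set of cases, *no* pair is ordered incorrectly. The defect also equals the least probability with which $f$ differs from an isotone function. Indeed, given $E$, the function $x\mapsto\sup\{f(y): y\preceq x,\ y\notin E\}$ is isotone and agrees with $f$ outside $E$, where the empty supremum is taken to be the least output. If all cases have positive probability, then $f$ is isotone precisely if its defect is zero.

Our second concept describes the dependence among the observable variables, relative to their numbering.

**Definition 2** *Let $0\le j<n$. An* envelope *of $\mu$ at $j$ consists of a number $w_j$ and a distribution $q_j$ over $X_{>j}$ such that*
$$\mu(x_{>j}\mid x_{\le j})\le w_j\cdot q_j(x_{>j})$$
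*for all $x$ with $\mu(x_{\le j})>0$. The* width *of $\mu$ is the least $w$ such that $\mu$ has an envelope with $w_j\le w$ at every $j$.*

Every distribution has envelopes, and always $w_j\ge1$. The width equals 1 precisely if the variables are independent. The logarithm of the least possible $w_j$ is known as the maximal leakage from $X_{\le j}$ to $X_{>j}$ [12]. For a Bayesian network, envelopes can be read from the graph.

**Lemma 1**

a. *If $X_{\le j}$ and $X_{>j}$ are independent given a variable $K$ with at most $k$ values, then $\mu$ has an envelope at $j$ with $w_j\le k$.*

b. *If a network has pathwidth $\ell$ and at most $d$ values per variable, then its observable variables can be numbered so that $\mu$ has width at most $d^{\ell+1}$.*

**Proof**. Summing over the values $s$ of $K$ that have positive probability, we find
$$\mu(x_{>j}\mid x_{\le j})=\sum_s\Pr(s\mid x_{\le j})\Pr(x_{>j}\mid s)\le\sum_s\Pr(x_{>j}\mid s)$$
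For the first property, we thus let $w_j$ be the number of these values and let $q_j$ be the unweighted average of the distributions $\Pr(X_{>j}\mid s)$.

For the second property, we number the observable variables by their first occurrence in an optimal path decomposition. For $j\ge1$, let $K$ be the first bag containing $X_j$. A variable $X_i\notin K$ occurs only in earlier bags if $i\le j$, and only in later bags if $i>j$. The first property therefore applies to the joint value of $K$. For $j=0$ we take $w_0=1$ and $q_0=\mu$. □

## 4 COMPUTATIONAL COMPLEXITY

We now ask how hard it is to distinguish an isotone function from one with a large defect. All our lower bounds use the same construction.

### 4.1 A FAMILY OF NETWORKS

Let $D$ be a digraph on a set $I$ of $N$ vertices, with a loop at each vertex, and let $|D|$ be its number of arcs. Let $d\ge2$, let $p\ge d$ be an odd prime, and write $[d]=\{0,\ldots,d-1\}$. We call the elements of $[d]\times\mathbb Z_p$ *points*. With each $(s',u')\in[d]\times\mathbb Z_p$ we associate the *curve*
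$$\Gamma(s',u')=\{(s,u): u+(s'-s)^2\equiv u' \pmod p\}$$
Each curve has $d$ points. Curves with different parameters $(s',u')$ and $(s'',u'')$ share at most one point, since a common point satisfies $(s'-s'')(s'+s''-2s)\equiv u'-u''$.

The network $\mathcal B(D)$ has independent, uniformly distributed roots: a variable $L\in\{0,1\}$, a variable $S_\sigma\in[d]$ for each vertex $\sigma$, and a variable $U_e\in\mathbb Z_p$ for each arc $e$. For each arc $e=(\sigma,\tau)$ it has a *block* of binary observable variables, one for each point, with the parents $L,S_\sigma,S_\tau,U_e$. For a case $z$, we write $z_e$ for the set of points whose variable in this block has the value 1. The tables specify that
$$z_e=\begin{cases}\{(S_\sigma,U_e)\}&\text{if }L=0\\ \Gamma(S_\tau,U_e)&\text{if }L=1\end{cases}$$
Each assignment $(s,u)$ thus produces a *low case* $x(s,u)$ if $L=0$ and a *high case* $y(s,u)$ if $L=1$. These cases are all distinct, and each has probability $1/(2d^Np^{|D|})$. We have that $x(s,u)\preceq y(s',u')$ if and only if
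$$u'_e\equiv u_e+(s'_\tau-s_\sigma)^2\quad\text{for all arcs }e=(\sigma,\tau)\tag{1}$$

For any case $z$, let $P(z)$ be the set of tails of the arcs with $|z_e|=1$, and let $Q(z)$ be the set of heads of the arcs with $|z_e|\ge2$. A pair $(P,Q)$ of vertex sets is called a *cover* if every arc has its tail in $P$ or its head in $Q$. We make two observations.

- If $z\succeq x(s,u)$, then no $z_e$ is empty, so $(P(z),Q(z))$ is a cover. Moreover, $s_\sigma$ can be read from $z$ for each $\sigma\in P(z)$.
- If $z\preceq y(s',u')$, then $s'_\tau$ can be read from $z$ for each $\tau\in Q(z)$, since two points determine their curve.

### 4.2 GENERAL NETWORKS

Allowing a large defect does not in itself make verification tractable, even if inference poses no difficulty.

**Theorem 1** *It is coNP-hard to distinguish networks that are isotone in both mode and distribution from networks for which $f_\top$ and $f_{\Pr}$ both have a defect of at least $0.49$. This holds for networks with at most three values and four parents per variable, in which $C$ is computed from the observable variables by a Boolean circuit.*

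**Proof**. Let $H$ be a graph on the vertex set $I$. We construct a network that is isotone if $H$ is not 3-colourable and has a large defect otherwise. We take $\mathcal B(D)$ with all $N^2$ arcs and $d=p=3$. For each edge $\sigma\tau$ of $H$ we add three binary observable variables, indexed by $\mathbb Z_3$. If $L=0$, only the variable with index $S_\sigma-S_\tau$ has the value 1; if $L=1$, only the other two have. Then $x(s,u)\preceq y(s',u')$ if and only if (1) holds and $s'-s$ modulo 3 is a proper colouring of $H$.

Let $A$ be the set of cases that lie above some low case, and let $B$ be the set of cases that lie below some high case. We define a Boolean function by
$$f(z)=1\iff\bigl(P(z)=I\text{ and }z\in A\bigr)\ \text{ or }\ \bigl(Q(z)=I\text{ and }z\notin B\bigr)$$
If $P(z)=I$, there is only one candidate for the vector $s$ of a low case below $z$, and membership of $A$ can be checked block by block. The same holds for membership of $B$ if $Q(z)=I$. So $f$ is computable in polynomial time. It equals 1 on the low cases and 0 on the high cases.

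Suppose that $H$ has a proper colouring $b$. Taking $s'=s+b$ modulo 3 and $u'$ as in (1) then partitions the low and high cases into violations. Hence $\delta_\mu(f)\ge\frac12$.

Now suppose that $H$ is not 3-colourable, so that $A\cap B=\varnothing$. Let $z\preceq z'$ and $f(z)=1$. If $z\in A$, then $z'\in A$ and $z'\notin B$. Since $D$ is complete, the cover of $z'$ has $P(z')=I$ or $Q(z')=I$, and in both situations $f(z')=1$. If $z\notin A$, then $Q(z)=I$ and $z\notin B$. Both properties are inherited by $z'$, so again $f(z')=1$. Hence $f$ is isotone.

To conclude, we append a circuit of fan-in two for $f$, with output $C$. We also let each observable variable be flipped independently with probability $1/(100n)$. All cases then have positive probability, and the probability of any set of cases changes by at most $0.01$. The posterior $\Pr(C\mid z)$ is concentrated on $f(z)$, which gives the result. □

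### 4.3 THE ROLE OF PATHWIDTH

For a finer analysis, we consider methods that know the distribution of cases and treat the classifier as a black box.

**Definition 3** *An* $\varepsilon$-test *for $\mu$ is a randomised procedure that selects a set of cases, is told the values of an unknown function $f\colon\Omega\to\{0,1\}$ on this set, and then accepts or rejects. It must accept with probability at least $0.9$ if $f$ is isotone, and with probability at most $0.1$ if $\delta_\mu(f)\ge\varepsilon$.*

The algorithm of Section 5 is such a test. Our lower bounds build on the method of hidden induced matchings of Fischer et al. [8], and use the quadratic shifts and correlated labels of Yoshida [20]. In our setting, a test may also evaluate the cases *between* two matched cases. We show that this does not help if all routes between them pass through cases that are hard to guess.

Let $\kappa\ge1$ be an integer. A cover $(P,Q)$ is *thin* if $|P\cap Q|<\kappa$. Two thin covers $(P,Q)$ and $(P',Q')$ are *close* if
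$$|(P\cup P')\cap(Q\cup Q')|<2\kappa$$
Two covers are *linked* if they are the ends of a sequence of thin covers in which successive covers are close. We say that $D$ has *barrier* $\kappa$ if $(I,\varnothing)$ and $(\varnothing,I)$ are not linked.

**Lemma 2** *Let $D$ have barrier $\kappa$. Let $d\ge8N$, let $r=\lfloor d/(2N)\rfloor$, and let $p$ be a prime with $d^3/2<p<d^3$. For $\varepsilon=1/(8d^3)$, every $\varepsilon$-test for the distribution of cases of $\mathcal B(D)$ needs more than $r^\kappa/4$ cases.*

**Proof**. We choose $a\in[r]^I$ uniformly at random, and let
$$\Phi(s,u)=\sum_\sigma\bigl(2a_\sigma s_\sigma-u_{(\sigma,\sigma)}\bigr)\bmod p$$
A *cell* is an assignment $(s,u)$ with $\Phi(s,u)=0$ and $s+a\in[d]^I$. Its *bottom* is $x(s,u)$ and its *top* is $y(s+a,u')$, with $u'$ given by (1). Its *interval* consists of all cases between its bottom and its top.

We first show that no case of one interval lies below a case of another. If $x(s,u)\preceq y(s',u')$ and $b=s'-s\in\mathbb Z^I$, then (1), applied to the loops, gives
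$$\Phi(s',u')-\Phi(s,u)\equiv\|a\|^2-\|a-b\|^2$$
In particular, $\Phi\equiv\|a\|^2$ at every top. If a bottom lies below a top, we thus have $\|a-b\|^2\equiv0$. Since $\|a-b\|^2<4Nd^2<p$, we find that $b=a$. By (1), the bottom and the top then belong to the same cell.

We now choose an independent uniform bit $\theta_c$ for each cell $c$, and define two functions. For $z$ in the interval of $c$, we let $f^+(z)=\theta_c$. We let $f^-(z)=\theta_c$ if the cover of $z$ is linked to $(I,\varnothing)$, and $f^-(z)=1-\theta_c$ otherwise. Outside the intervals, both functions equal 1 precisely on the cases that lie above some bottom.

The function $f^+$ is isotone. To see this, let $z\preceq z'$ and $f^+(z)=1$. Then $z$ and $z'$ lie above the bottom of some cell $c$. If $z'$ is in no interval, then $f^+(z')=1$. Otherwise $z'$ is in the interval of $c$, and so is $z$, which again gives $f^+(z')=1$.

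For $f^-$, the bottom and top of each cell with $\theta_c=1$ form a violation, because their covers are $(I,\varnothing)$ and $(\varnothing,I)$. The number of cells is at least $(d-r)^Np^{|D|-1}\ge\frac12d^Np^{|D|-1}$. With probability at least $\frac12$, at least half of them have $\theta_c=1$, and then $\delta_\mu(f^-)\ge1/(8p)>\varepsilon$. An $\varepsilon$-test therefore accepts $f^+$ with probability at least $0.9$ and $f^-$ with probability at most $0.55$.

Now fix a set of at most $r^\kappa/4$ cases. A fixed case $z$ can lie in an interval only if $a$ takes prescribed values on $P(z)\cap Q(z)$. If its cover is not thin, this has probability at most $r^{-\kappa}$. Similarly, two fixed cases whose covers are thin but not close lie in a common interval with probability at most $r^{-2\kappa}$. Except with probability $\frac14+\frac1{32}$ over $a$, the selected cases within each interval thus have thin and pairwise close covers. Then $f^-$ is constant on the selected cases of each interval, and the answers for $f^+$ and $f^-$ have the same distribution. Averaging over the test's choice of cases, we find that the two acceptance probabilities differ by at most $\frac9{32}<0.35$, a contradiction. □

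Since $1/(8p)>\varepsilon$, the lemma remains valid if a sufficiently small amount of independent noise is added to give all cases positive probability. We now apply the lemma to an arbitrary graph.

**Theorem 2** *Let $H$ be a graph with $N$ vertices, treewidth $t$ and pathwidth $\ell\ge1$, and let $d\ge8N$. There is a network of size polynomial in $d$, with at most $d$ values per variable, treewidth at most $t+5$ and pathwidth at most $\ell+5$, for whose distribution of cases every $1/(8d^3)$-test needs more than*
$$\tfrac14\left\lfloor d/(2N)\right\rfloor^{\ell/2}$$
*cases.*

**Proof**. Let $D$ consist of all loops and both orientations of each edge of $H$. We take $\mathcal B(D)$ as in Lemma 2, and represent each $U_e$ by three mutually connected $d$-valued digits. Given a decomposition of $H$, we add $L$ to every bag. For each arc $e$, we insert a sequence of copies of a bag containing its endpoints, each extended with the digits of $U_e$ and one variable from the block of $e$. The width thereby increases by at most 5.

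It remains to show that $D$ has barrier $\kappa=\lceil\ell/2\rceil$. Suppose that $(I,\varnothing)$ and $(\varnothing,I)$ are linked. We follow the sequence of covers while playing the node search game on $H$. At a cover $(P,Q)$, the searchers occupy $P\cap Q$ and all edges with an endpoint outside $P$ are clear. This holds initially.

To proceed to $(P',Q')$, we occupy $(P\cup P')\cap(Q\cup Q')$. An edge with an endpoint outside $P'$ has both endpoints in $Q'$. If it is still contaminated, it also has both endpoints in $P$, and so it is now cleared. We then remove all searchers except those on $P'\cap Q'$. Every neighbour of a vertex outside $P'$ is itself outside $P'$ or is occupied, so the edges concerned remain clear. At $(\varnothing,I)$, the entire graph has been cleared by at most $2\kappa-1\le\ell$ searchers, which is impossible. □

If $H$ ranges over any class of graphs of unbounded pathwidth, these networks thus admit no tests that are polynomial in their size and $1/\varepsilon$. Complete binary trees, for example, have pathwidth $\Theta(\log N)$. With $d=N^2$ they give networks with $m$ variables and treewidth at most 6 that require $m^{\Omega(\log d)}$ cases. Section 5 provides a matching upper bound.

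A different digraph determines the dependence on the width of $\mu$.

**Theorem 3** *For all $c>0$ and $0<\eta<2$, there are numbers $n,w,\varepsilon$ and a distribution of width at most $w$ over $n$ binary variables for which every $\varepsilon$-test needs more than $(n/\varepsilon)^c\,w^{2-\eta}$ cases.*

**Proof**. Let $K>(7c+9)/\eta$ be an integer, let $N=4K(2K+1)$, and let $I=[N]$. We write $g(\sigma)=\sigma-\lfloor\sigma/(4K)\rfloor$ and give $D$ the arcs $(\sigma,\tau)$ with
$$g(\sigma)\le\tau\le g(\sigma)+2K$$
The function $g$ is non-decreasing, all these $\tau$ lie in $I$, and all loops are present.

We first show that $D$ has barrier $\kappa=2K-1$. Let $(P,Q)$ be a cover, let $R=I\setminus P$, and suppose that $1\le|R|\le4K$. Let $g(R)$ consist of $b$ maximal runs of consecutive integers. The function $g$ takes each value at most twice, and takes only multiples of $4K-1$ twice. As $|R|\le 4K$, each run contains at most one value that is taken twice on $R$. Hence $|R|\le|g(R)|+b$. The set $Q$ contains $g(R)$, the integer following each run but the last, and the $2K$ integers following the last run. We find that
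$$|P\cap Q|\ge|Q|-|R|\ge|g(R)|+(b-1)+2K-|R|\ge\kappa$$
A thin cover therefore has either $P=I$ or $|R|>4K$. Since $R\subseteq Q$, covers of these two types are never close, which establishes the barrier.

To bound the width, we list the blocks in order of increasing $\sigma+\tau$. Consider a cut directly after a variable in the block of an arc $e$ with endpoint sum $h$. The successors of a vertex form an interval, and so do its predecessors. A vertex that is the tail of arcs on both sides of the cut thus is the tail of an arc with sum $h$, and likewise for heads. There are at most $K+1$ arcs with sum $h$: their tails satisfy $h-2K\le\sigma+g(\sigma)\le h$, while $\sigma+g(\sigma)$ grows by at least $2K+1$ when $\sigma$ grows by $K+1$. Given $L$, the blocks depend on the variables $S_\sigma$ only through their tails or only through their heads. The two sides are therefore independent given $L$, $U_e$ and at most $K+1$ variables $S_\sigma$, selected according to $L$. By Lemma 1, the width is at most $w=2d^{K+4}$.

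We now fix $K$ and let $d$ grow. Lemma 2 requires $\Omega(d^{2K-1})$ cases. As $n/\varepsilon=O(d^7)$, we have $(n/\varepsilon)^cw^{2-\eta}=O(d^{2K+8+7c-\eta K})$, which is of smaller order. □

## 5 APPROXIMATING MONOTONICITY IN MODE AND IN DISTRIBUTION

We now turn to our main result. In Section 5.1, we describe the cases on which a function is to be examined. In Section 5.2, we prove that violations in single variables at these cases account for the entire defect. The algorithm follows in Section 5.3, and an example in Section 5.4.

### 5.1 SPLICED CASES

Let $\mu$ be any distribution on $\Omega$, and let $q_j$ be a distribution over $X_{>j}$ for each $0\le j<n$. For $j,k\in\{0,\ldots,n-1\}$, with $a=\min(j,k)$ and $b=\max(j,k)$, we define the *spliced distribution*
$$\lambda_{jk}(z)=\mu(z_{\le a})\cdot q_a(z_{(a,b]})\cdot q_b(z_{>b})$$
where an empty segment has probability 1. A spliced case thus consists of three independently drawn segments.

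We say that a function $f$ *fails at $z$ for $X_i$* if it is not isotone on the set of cases that differ from $z$ at most in $X_i$. We write
$$v_{jk}(f)=\lambda_{jk}\bigl(\{z: f\text{ fails at }z\text{ for }X_{k+1}\}\bigr)$$

If $(w_j,q_j)$ are envelopes, then summing out the last variables gives
$$\mu(x_{(j,k]}\mid x_{\le j})\le w_j\cdot q_j(x_{(j,k]})\quad\text{for all }0\le j<k\le n\tag{2}$$
for every case $x$ with $\mu(x)>0$. We will allow (2) to fail on an exceptional set of cases.

### 5.2 A DECOMPOSITION PROPERTY

A violation $x\preceq y$ leads to a violation in a single variable if we change $x$ into $y$ one variable at a time. The difficulty is that the intermediate cases may be very improbable, and that the paths of many different pairs may pass through the same few cases. As in the routing theorem of Lehman and Ron [17], we make use of the freedom to pair the cases differently. We take a matching of maximum weight and minimum size, as in [4], and in addition maximise its entropy.

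For a pair of cases $(x,y)$ and a set of indices $S$ with complement $\bar S$, we call $(y_S,x_{\bar S})$ the *hybrid* for $S$.

**Lemma 3** *Let $f\colon\Omega\to\mathbb R$ and let $\nu$ be a non-negative measure on $\Omega$. There is a non-negative measure $\rho$ on pairs of cases, of total mass $M$, with the following properties.*

a. *$\rho$ is concentrated on the violations of $f$, and both its marginals are at most $\nu$.*

b. *$f$ is isotone outside a set $E$ with $\nu(E)\le2M$.*

c. *If $M>0$, then under $\rho/M$, for every $S$, the parts $x_S$ and $y_{\bar S}$ are independent given the hybrid for $S$.*

**Proof**. Call a non-negative measure *feasible* if it is concentrated on pairs with $x\preceq y$ and both its marginals are at most $\nu$. The feasible measures form a non-empty compact set. We first maximise the gain $\sum\rho(x,y)(f(x)-f(y))$. Among the maximisers we minimise the total mass, and among the remaining measures we maximise $-\sum\rho\log\rho$.

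Removing a pair with $f(x)\le f(y)$ from the support would reduce the mass without reducing the gain. This proves the first property.

Let $E$ be the set of cases at which at least one marginal of $\rho$ equals $\nu$. Then $\nu(E)\le2M$. A violation with both cases outside $E$ could be given additional mass, which would increase the gain. This proves the second property.

For the third property, let $\pi=\rho/M$. We identify $(x,y)$ with $(z,\xi,\zeta)$, where $z$ is the hybrid, $\xi=x_S$ and $\zeta=y_{\bar S}$. We let
$$\pi'(z,\xi,\zeta)=\pi(z)\,\pi(\xi\mid z)\,\pi(\zeta\mid z)$$
Under $\pi$ and $\pi'$, the distributions of $(z,\xi)$, that is, of $(x,y_S)$, coincide. So do those of $(z,\zeta)$, that is, of $(x_{\bar S},y)$. Hence the distributions of $x$, of $y$, and of each pair $(x_i,y_i)$ are preserved. It follows that $M\pi'$ is feasible and has the same gain and mass as $\rho$. The entropy of $\pi'$ exceeds that of $\pi$ by the conditional mutual information of $\xi$ and $\zeta$ given $z$ under $\pi$. This information must therefore be zero. □

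We can now state the decomposition property.

**Theorem 4** *Let $\mu$ be a distribution on $\Omega$. Let $w_j\ge1$ and $q_j$, $0\le j<n$, be such that (2) holds for all cases of positive probability outside a set $E_0$. Then, for every $f\colon\Omega\to\mathbb R$,*
$$\delta_\mu(f)\le\mu(E_0)+2n\sum_{j,k=0}^{n-1}w_jw_k\,v_{jk}(f)$$
*In particular, if $(w_j,q_j)$ are envelopes, the inequality holds with $E_0=\varnothing$.*

**Proof**. We apply Lemma 3 with $\nu$ equal to $\mu$ outside $E_0$ and zero on $E_0$. Then $\delta_\mu(f)\le\mu(E_0)+2M$. It thus suffices to show that $M\le n\sum_{j,k}w_jw_kv_{jk}(f)$. We may assume that $M>0$, and we write $\pi=\rho/M$.

For each $j\in\{0,\ldots,n-1\}$, we consider the path from $x$ to $y$ that changes the variables in the cyclic order $j+1,\ldots,n,1,\ldots,j$. Just before $X_{k+1}$ is changed, the path is at the hybrid $z^{jk}$ for the set
$$S_{jk}=\begin{cases}(j,k]&\text{if }k\ge j\\ (0,k]\cup(j,n]&\text{if }k<j\end{cases}$$
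For a pair in the support of $\pi$ we have $f(x)>f(y)$, so $f$ decreases somewhere along this path. We let $T_j(x,y)=k$ if the first decrease occurs when $X_{k+1}$ is changed.

*Choosing a path for each pair.* We write
$$\alpha_i=\pi(y_i\mid x,y_{<i}),\qquad\beta_i=\pi(x_i\mid y,x_{<i}),\qquad\mu_i(x)=\mu(x_i\mid x_{<i})$$
where conditional distributions given an impossible event are taken to be uniform. For a pair in the support of $\pi$, the numbers $\alpha_i,\beta_i,\mu_i(x),\mu_i(y)$ are positive, and we define
$$\varphi(S)=\frac{M\,\pi(x,y)}{\prod_{i\in S}\beta_i\,\mu_i(y)\cdot\prod_{i\notin S}\alpha_i\,\mu_i(x)}$$
We write $\varphi_k=\varphi((0,k])$. By the chain rule, $\varphi_0$ is the first marginal of $\rho$ at $x$ divided by $\mu(x)$, and $\varphi_n$ is the second marginal at $y$ divided by $\mu(y)$. Hence $\varphi_0\le1$ and $\varphi_n\le1$. Adding an index $i$ to $S$ multiplies $\varphi(S)$ by a factor that does not depend on $S$, so
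$$\varphi(S_{jk})=\begin{cases}\varphi_0\,\varphi_k/\varphi_j&\text{if }k\ge j\\ \varphi_n\,\varphi_k/\varphi_j&\text{if }k<j\end{cases}$$
As in the cycle lemma [6], we let $J(x,y)$ be the least $j\in\{0,\ldots,n-1\}$ that maximises $\varphi_j$. If $J=j$, then $\varphi(S_{jk})\le1$ for all $k\in\{0,\ldots,n-1\}$.

Let $S=S_{jk}$, $a=\min(j,k)$ and $b=\max(j,k)$. Each of the segments $(0,a]$, $(a,b]$ and $(b,n]$ lies entirely inside or entirely outside $S$. As $x,y\notin E_0$, we may apply (2) to the last two segments; if the middle segment is empty, we use $w_a\ge1$ instead. This gives
$$\prod_{i\in S}\mu_i(y)\prod_{i\notin S}\mu_i(x)\le w_jw_k\,\lambda_{jk}(z^{jk})$$
For every pair in the support of $\pi$ with $J=j$, and for every $k$, we conclude that
$$\pi(x,y)\le\frac{w_jw_k}{M}\,\lambda_{jk}(z^{jk})\cdot\alpha\beta,\qquad\text{where }\ \alpha=\prod_{i\notin S}\alpha_i,\quad\beta=\prod_{i\in S}\beta_i\tag{3}$$

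*Bounding the probability through one hybrid.* We fix $j$, $k$ and a case $z$ with $\pi(z^{jk}=z)>0$, and abbreviate this probability to $\pi(z)$. The pairs with $z^{jk}=z$ are parametrised by $\xi=x_S$ and $\zeta=y_{\bar S}$. For fixed $z$ and $\xi$, summing out the $y_i$, $i\notin S$, in decreasing order of $i$ gives $\sum_\zeta\alpha=1$. Similarly, $\sum_\xi\beta=1$ for fixed $z$ and $\zeta$.

The part of the path before $z$ is determined by $z$ and $\xi$, and the step that leaves $z$ is determined by $z$ and $\zeta$. Given $z$, the event $T_j=k$ therefore has the form $\{\xi\in A,\ \zeta\in B\}$. By Lemma 3, we have $\pi(x,y)=\pi(z)\pi(\xi\mid z)\pi(\zeta\mid z)$. Taking the geometric mean of this expression and the bound (3), and then applying the Cauchy–Schwarz inequality, we find
$$\begin{aligned}
\pi(J=j,\,T_j=k,\,z^{jk}=z)&\le\sqrt{\frac{w_jw_k\lambda_{jk}(z)\,\pi(z)}{M}}\ \sum_{\xi\in A,\ \zeta\in B}\sqrt{\pi(\xi\mid z)\,\alpha}\,\sqrt{\pi(\zeta\mid z)\,\beta}\\
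&\le\sqrt{\frac{w_jw_k\lambda_{jk}(z)\,\pi(z)}{M}}\ \sqrt{\pi(A\mid z)\,\pi(B\mid z)}\\
&=\sqrt{\frac{w_jw_k\lambda_{jk}(z)}{M}}\ \sqrt{\pi(T_j=k,\,z^{jk}=z)}
\end{aligned}$$

*Summing the bounds.* Since $x\preceq y$ on the support of $\pi$, the last factor is zero unless $f$ fails at $z$ for $X_{k+1}$. For fixed $j$, the probabilities $\pi(T_j=k,\,z^{jk}=z)$ sum to 1 over $k$ and $z$. Summing over $k$ and $z$ and applying the Cauchy–Schwarz inequality once more thus gives
$$\pi(J=j)^2\le\frac1M\sum_kw_jw_k\,v_{jk}(f)$$
The result follows by summing over $j$, since $\sum_j\pi(J=j)^2\ge1/n$. □

For independent variables, sharper inequalities are known [4]. Theorem 4, however, assumes neither independence, nor weak or positive influences, nor any lower bound on the probabilities involved.

### 5.3 VERIFYING MONOTONICITY

Given envelopes $(w_j,q_j)$ with $W=\sum_jw_j$, our algorithm repeats the following round.

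a. Choose $j$ and $k$ independently from $\{0,\ldots,n-1\}$, each index $i$ having probability $w_i/W$.

b. Draw a spliced case $z$ from $\lambda_{jk}$.

c. Compute the output for each value of $X_{k+1}$, with the other observations as in $z$. If these outputs contain a violation, return it.

If no round returns a violation, the algorithm accepts.

**Theorem 5** *Let $0<\varepsilon,\gamma<1$. Let $h=1$ for the function $f_\top$, or any real-valued function, and let $h=|\Omega(C)|-1$ for $f_{\Pr}$.*

a. *The algorithm always accepts an isotone function. If the defect is at least $\varepsilon$, it returns a violation with probability at least $1-\gamma$ within*
$$\left\lceil\frac{2hnW^2}{\varepsilon}\ln\frac1\gamma\right\rceil$$
*rounds. For a distribution of width $w$, we can take $W\le nw$.*

b. *For networks of bounded pathwidth, the expected runtime is polynomial in the size of the network, $1/\varepsilon$ and $\log(1/\gamma)$.*

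c. *For networks of bounded treewidth with $m$ variables of at most $d$ values, the expected runtime is $m^{O(\log d)}$ times such a polynomial.*

**Proof**. A round returns a violation with probability $W^{-2}\sum_{j,k}w_jw_kv_{jk}(f)$. For a real-valued function, this is at least $\delta_\mu(f)/(2nW^2)$ by Theorem 4. Numbering the values of $C$ shows that the same holds for $f_\top$.

For $f_{\Pr}$, we consider the $h$ functions $f_c(x)=\Pr(C>c\mid x)$, where $c$ is not the highest value. The function $f_{\Pr}$ is isotone on a set if and only if all $f_c$ are. Hence $\delta_\mu(f_{\Pr})\le\sum_c\delta_\mu(f_c)$ and $v_{jk}(f_c)\le v_{jk}(f_{\Pr})$. A round thus succeeds with probability at least $\delta_\mu(f_{\Pr})/(2hnW^2)$. The first property follows from the independence of the rounds.

Given a path decomposition of width $\ell$, Lemma 1 provides envelopes with $w_j\le d^{\ell+1}$. We determine by inference which values of the relevant bag have positive probability. To sample from $q_j$, we choose one of them uniformly and sample the network given this value. For bounded treewidth, the algorithm therefore takes time polynomial in the size of the network, $d^{\ell+1}$, $1/\varepsilon$ and $\log(1/\gamma)$. The second property follows since $\ell$ is bounded, and the third since we can achieve $\ell=O(\log m)$. □

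The second property covers naive Bayesian networks and hidden Markov models with any number of values. It also covers the chain-like polytrees of [18] on which the coNP-hardness of exact verification is based. The third property gives polynomial time for all polytrees with bounded numbers of parents and values. By Theorems 2 and 3, no test in the sense of Definition 3 can avoid the exponential dependence on pathwidth, the factor $m^{\Theta(\log d)}$, or the quadratic dependence on $w$.

The algorithm has an anytime character, in that the defect it excludes is inversely proportional to the number of rounds. It complements the algorithm of [9], which can prove that a network is monotone but cannot prove that it is not. Our algorithm proves non-monotonicity by exhibiting two cases, and otherwise gives a statistical guarantee on the defect.

In practice, one may wish to measure the defect in the actual population rather than in a model of it. Knowledge of the distribution then is not required.

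**Corollary 1** *Let $\mu$ be an unknown distribution of width at most $w$, and let $f\colon\Omega\to\mathbb R$ have $\delta_\mu(f)\ge\varepsilon>0$. Choose $j$ and $k$ independently and uniformly, splice three independent samples from $\mu$ at $j$ and $k$, and vary $X_{k+1}$. This experiment reveals a violation with probability at least $\varepsilon^3/(16n^7w^2)$.*

**Proof**. Let $q'_j$ be the distributions of envelopes with $w_j\le w$. For $j<k$, inequality (2) gives
$$\frac{\mu(x_{(j,k]}\mid x_{\le j})}{\mu(x_{(j,k]})}\le w\cdot\frac{q'_j(x_{(j,k]})}{\mu(x_{(j,k]})}$$
so the ratio on the left has expectation at most $w$ under $\mu$. Let $E_0$ be the set of cases for which one of these at most $n^2$ ratios exceeds $w'=2n^2w/\varepsilon$. By Markov's inequality, $\mu(E_0)\le\varepsilon/2$. We apply Theorem 4 with $w_j=w'$ and with $q_j$ equal to the marginal of $\mu$. The average of the $v_{jk}(f)$ is then at least $\varepsilon/(4n^3w'^2)$, as claimed. □

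### 5.4 AN EXAMPLE

A natural way of examining a network is to take typical cases and vary one finding at a time. We show that this can miss a very large defect, so that splicing is essential.

We consider a naive Bayesian network with a uniformly distributed binary output $C$ and $n=2k+1$ binary findings. Each finding is positive with probability $\frac14$ given the higher value $c$, and with probability $\frac34$ given the lower value $\bar c$. The mode equals $c$ precisely if at most $k$ findings are positive. A case drawn given $c$ can be coupled with a higher case drawn given $\bar c$, and the two form a violation with probability $1-o(1)$. The defect of $f_\top$ is therefore at least $\frac12-o(1)$.

Yet $f_\top$ fails for a finding only if exactly $k$ of the other $2k$ findings are positive. For a case drawn from the network, this has probability
$$\binom{2k}{k}\left(\tfrac3{16}\right)^k\le\left(\tfrac34\right)^k$$
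Now consider a case drawn from $\lambda_{0k}$, with the envelope obtained by conditioning on $C$. With probability $\frac12$, its two segments are drawn for opposite values of $C$. The number of positive findings before $X_{k+1}$ and the number of negative findings after it are then independent and identically distributed on $\{0,\ldots,k\}$. They are equal with probability at least $1/(k+1)$, from which we have $v_{0k}(f_\top)\ge1/(n+1)$.

## 6 CONCLUSIONS

We showed that, under any distribution of cases, the defect of a function is bounded in terms of its violations in single variables at spliced cases. This property supplies, in an approximate sense, the decomposition for monotonicity in mode that was left open in [9]. It makes approximate verification of both types of monotonicity tractable for classes of networks on which exact verification is not. Our lower bounds identify pathwidth as the governing parameter for tests that select their cases in advance.

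Several questions remain. The factor $n^3$ in the number of rounds is unlikely to be optimal, and we have not studied the algorithm's behaviour on real-life networks. Also, Theorems 2 and 3 do not apply to algorithms that choose their cases adaptively or inspect the classifier's tables. Whether such algorithms can achieve polynomial time for bounded treewidth with unboundedly many values is open.

## References

[1] H. Black, D. Chakrabarty, and C. Seshadhri (2023). A $d^{1/2+o(1)}$ monotonicity tester for Boolean functions on $d$-dimensional hypergrids. *Proceedings of FOCS*.

[2] H.L. Bodlaender (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25.

[3] H.L. Bodlaender, J.R. Gilbert, H. Hafsteinsson, and T. Kloks (1995). Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *Journal of Algorithms*, 18.

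[4] D. Chakrabarty, K. Dixit, M. Jha, and C. Seshadhri (2014). Property testing on product distributions: optimal testers for bounded derivative properties. arXiv:1404.0718.

[5] X. Chen, R. Ferreira Pinto Jr., N. Harms, and R.A. Servedio (2026). Testable testing: distribution-robust property testing. arXiv:2611.27033.

[6] A. Dvoretzky and Th. Motzkin (1947). A problem of arrangements. *Duke Mathematical Journal*, 14.

[7] Y. Fei and R. Ferreira Pinto Jr. (2025). On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685.

[8] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky (2002). Monotonicity testing over general poset domains. *Proceedings of STOC*.

[9] L.C. van der Gaag, H.L. Bodlaender, and A. Feelders (2004). Monotonicity in Bayesian networks. *Proceedings of UAI*, pp. 569–576.

[10] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky (2000). Testing monotonicity. *Combinatorica*, 20.

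[11] S. Halevy and E. Kushilevitz (2007). Distribution-free property-testing. *SIAM Journal on Computing*, 37.

[12] I. Issa, A.B. Wagner, and S. Kamath (2020). An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66.

[13] S. Khot, D. Minzer, and M. Safra (2018). On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM Journal on Computing*, 47.

[14] L.M. Kirousis and C.H. Papadimitriou (1985). Interval graphs and searching. *Discrete Mathematics*, 55.

[15] L.M. Kirousis and C.H. Papadimitriou (1986). Searching and pebbling. *Theoretical Computer Science*, 47.

[16] S.L. Lauritzen and D.J. Spiegelhalter (1988). Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society, Series B*, 50.

[17] E. Lehman and D. Ron (2001). On disjoint chains of subsets. *Journal of Combinatorial Theory, Series A*, 94.

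[18] J.D. Park (2002). MAP complexity results and approximation methods. *Proceedings of UAI*.

[19] M.T. Rietbergen, L.C. van der Gaag, and H.L. Bodlaender (2014). Provisional propagation for verifying monotonicity of Bayesian networks. *Proceedings of ECAI*, pp. 759–764.

[20] Y. Yoshida (2026). Testing monotonicity of real-valued functions on DAGs. arXiv:2602.15341.
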